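# Generic uniqueness of the decomposition in rank-(L,L,1) terms: the exact threshold in a range of large formats

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank-(L,L,1) term of an $I\times J\times K$ tensor has $D=L(I+J-L)+K-1$ degrees of freedom, so a sum of $R$ such terms can be generically unique only if $RD\le IJK$. We show that, in a range of large formats, the strict inequality is sufficient. Fix $\varepsilon\in(0,1)$ and suppose that $CL\le J\le I\le J/\varepsilon$, $R\le(1-\varepsilon)IJ$ and $K\ge C\sqrt{LJ}$, where $C$ depends only on $\varepsilon$. If also $K\ge CL^2$, the decomposition is generically unique for every $R$ with $RD<IJK$. Without this last condition at most one term is lost: $(R+1)D\le IJK$ suffices. No factor matrix needs to have full column rank. When $RD=IJK$ we prove only that the number of decompositions is generically finite.

**Key words.** Third-order tensor, block term decomposition, generic uniqueness, secant variety

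**AMS subject classifications.** 15A69, 14N07

## 1 Introduction

Tensor decompositions are useful in signal separation largely because their terms can be identified from their sum. The block component decomposition in rank-(L,L,1) terms, or BCD-(L,L,1), was introduced in [5]. It allows each source to contribute a matrix of rank $L$, and it reduces to PARAFAC for $L=1$.

For an $I\times J\times K$ tensor with $R$ terms, Nion and De Lathauwer [11, Theorem 9.5] gave the generic uniqueness condition
$$R\le K,\qquad \binom{I}{L+1}\binom{J}{L+1}\ge\binom{R+L}{L+1}-R. \tag{1}$$
Domanov and De Lathauwer [6] replaced the second inequality by $R\le(I-L)(J-L)$. Both results ask for one slice per term. Counting parameters asks for much less, namely $RD\le IJK$, where
$$D=L(I+J-L)+K-1 .$$
The general theorems of [10, 13] come within $D+1$ terms of this count (see Section 3.2).

We close this gap in the range
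$$CL\le J\le I\le J/\varepsilon,\qquad R\le(1-\varepsilon)IJ,\qquad K\ge C\sqrt{LJ}, \tag{2}$$
where $\varepsilon\in(0,1)$ is arbitrary and $C=C(\varepsilon)$. There are two contributions, both stated in Theorem 6.4.

i) Under (2), the number of decompositions is generically finite if and only if $RD\le IJK$, and the decomposition is generically unique if $(R+1)D\le IJK$. Here $L$ may grow linearly with the dimensions.

ii) Under (2) and $K\ge CL^2$, the decomposition is generically unique whenever $RD<IJK$, even if the two sides differ by one.

Section 2 collects algebraic tools. Section 3 describes the model and the known bounds. Section 4 studies matrix spaces that are tangent at many generic matrices. Section 5 treats a small group of slices, and Section 6 assembles such groups to obtain the new bound. Section 7 concludes.

**Notation.** We put $V=\mathbb C^{I\times J}$, $N=IJ$, $d=L(I+J-L)$ and $\beta=(I+J)/L$. Spans and column spaces are written $\langle\cdot\rangle$. Orthogonality refers to the standard bilinear form. For a subspace $U\subset\mathbb C^k$ we always write $\kappa=\dim U$ and $w=k-\kappa$. For $W\subset V\otimes\mathbb C^k$ we put $W_U=W\cap(V\otimes U)$. Constants implied by $O(\cdot)$ and $\asymp$ depend only on $\varepsilon$.

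## 2 Algebraic prerequisites

A property is *generic* if it holds on a dense Zariski open set, and hence almost everywhere. We often regard generic parameters as indeterminates in an algebraically closed field $\Omega\supset\mathbb C$ of infinite transcendence degree. Scalars are then extended to $\Omega$ without a change of notation.

**Property 2.1 (Jacobian bound).** *If polynomials over a field $\mathbb F$ vanish at $p\in\Omega^a$ and their Jacobian at $p$ has rank $r$, then $\operatorname{trdeg}_{\mathbb F}p\le a-r$.*

A group of permutations of the terms acts on rational functions of their parameters. It acts on families indexed by the terms by also permuting the indices. We call the fixed objects *symmetric*.

**Property 2.2 (Galois descent).** *A linear space over the field of rational functions that is stable under this action has a basis of symmetric vectors.*

Suppose that vectors $u_i\in\Omega^k$ form a family that is symmetric under all permutations of an index set $G$. The rank of a subfamily in $G$ then depends only on its size. Consequently any $k$ of these vectors span $\langle u_i:i\in G\rangle$. A family with the latter property is called *uniform on $G$*.

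**Property 2.3 (Trisecant lemma** [7, Theorem 4.6.14]**).** *If $n\le(I-L)(J-L)$, every matrix of rank at most $L$ in the span of $n$ generic rank-$L$ matrices is a multiple of one of them.*

**Theorem 2.4** (Massarenti and Mella [10, Theorem 1.5], in affine form). *Let $\mathcal X$ be an irreducible cone that spans its ambient space and has a nondegenerate Gauss map. If the tangent spaces at $R+1$ generic points are linearly independent, then a generic sum of $R$ points of $\mathcal X$ determines its summands.*

**Lemma 2.5.** *Let $B_r\in\mathbb C^{J\times L}$ and $c_r\in\mathbb C^k$, $r\le n$, be generic, with $J\ge2L$ and $nL\le(J-1)(k-1)$. If $b_r\in\langle B_r\rangle$ and $\sum_r b_r\otimes c_r$ has rank at most one, then at most one $b_r$ is nonzero.*

**Proof of Lemma 2.5.** Suppose that exactly $\nu\ge2$ of the $b_r$ are nonzero. If $\nu\le k$, the corresponding $c_r$ are independent, so these $b_r$ are proportional. This contradicts $\langle B_r\rangle\cap\langle B_s\rangle=0$.

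If $\nu>k$, fix the $c_r$. The $\nu$-tuples whose sum has rank at most one form a cone of dimension $J(\nu-k)+J+k-1$. Each nonzero $b_r$ imposes $J-L$ conditions on $\langle B_r\rangle$. For generic $B_r$ the solution set therefore has dimension at most $\nu L-(J-1)(k-1)\le0$. It is stable under scaling, so it is empty. ■

## 3 Decomposition in rank-(L,L,1) terms

### 3.1 Algebraic model

We consider
$$\mathcal T=\sum_{r=1}^R X_r\otimes c_r,\qquad X_r=A_rB_r^T,$$
with $A_r\in\mathbb C^{I\times L}$, $B_r\in\mathbb C^{J\times L}$ and $c_r\in\mathbb C^K$. Let $\mathcal X$ be the cone of all $X\otimes c$ with $\operatorname{rank}X\le L$. It has dimension $D=d+K-1$. The decomposition is *unique* if every expression of $\mathcal T$ as a sum of $R$ elements of $\mathcal X$ has the same summands.

### 3.2 Known bounds for uniqueness

Kruskal-type conditions appear in [5], and a geometric treatment in [14]. In [6], generic uniqueness is proved if $R\le\min\{K,(I-L)(J-L)\}$, and also if $RL\le\min\{I,(J-1)(K-1)\}$ and $J\ge 2L$. Each of these two conditions requires a factor matrix of full column rank. Algorithmic guarantees for $R\le K$ are given in [8].

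The closest earlier bound that we know follows from Taveira Blomenhofer and Casarotti [13, Theorem 1.1] together with Theorem 2.4. It reads
$$R\le IJK/D-D-1. \tag{3}$$
For $I=J=K=n$, it leaves about $(2L+1)n$ values of $R$ undecided. It is void once $L$ exceeds roughly $\sqrt n/2$.

### 3.3 Reformulation in terms of tangent spaces

Put
$$T_r=\langle A_r\rangle\otimes\mathbb C^J+\mathbb C^I\otimes\langle B_r\rangle ,$$
a subspace of $V$ of dimension $d$. The tangent space of $\mathcal X$ at the $r$th term is
$$\Theta_r=T_r\otimes c_r+X_r\otimes\mathbb C^K .$$
We call $T_r\otimes c_r$ the *cross* of the term. A space $X\otimes\mathbb C^K$ with $\operatorname{rank}X=L$ is called a *fiber*.

For $K\ge2$, the space $\Theta_r$ determines $\langle X_r\rangle=\{Z:Z\otimes\mathbb C^K\subset\Theta_r\}$, and then $\langle c_r\rangle$. Thus $\mathcal X$ has a nondegenerate Gauss map.

We shall distribute the $c_r$ over complementary subspaces of $\mathbb C^K$, as in the splitting method of [1]. Each group of slices then contains the tangent spaces of its own terms and the fibers of all other terms.

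## 4 Matrix spaces tangent at generic matrices

The dimension count in the next proof is related to those used for geometric rank in [4, 9].

**Lemma 4.1.** *Let $X_i=A_iB_i^T$ be finitely many generic rank-$L$ matrices, and let $\mathcal M\subset V$ be any subspace over $\Omega$ orthogonal to all of them. Then $\mathcal M\cap T_i^\perp\ne0$ for at most $\beta\dim\mathcal M$ indices $i$.*

**Proof of Lemma 4.1.** Take a counterexample of least dimension $m$. Put $\mathcal M_i=\mathcal M\cap T_i^\perp$, and let $1,\dots,s$ be the indices with $\mathcal M_i\neq0$, so that $s>\beta m$. Let $\mathbb F\supset\mathbb C$ be the field of definition of $\mathcal M$. Put $p_i=(A_i,B_i)$, $P=L(I+J)$ and $e_i=P-\operatorname{trdeg}_{\mathbb F}p_i$. The $p_i$ are jointly generic, so
$$\sum_i e_i\le\operatorname{trdeg}_{\mathbb C}\mathbb F. \tag{4}$$

We claim that all matrices in $\mathcal M_i$ have rank at most $e_i/L$. The equations $X_i\perp\mathcal M$ have Jacobian rank $m-\dim\mathcal M_i$ at $p_i$. Hence $\dim\mathcal M_i\ge m-e_i$. Let $Y$ be a generic element of $\mathcal M_i$ over $\mathbb F(p_i)$, of rank $\rho$. Then
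$$\operatorname{trdeg}_{\mathbb F}(p_i,Y)\ge P+m-2e_i .$$
On the other hand, $Y\in\mathcal M$, and $YB_i=0$, $Y^TA_i=0$ are $2\rho L$ independent linear equations for $p_i$. The same degree is therefore at most $m+P-2\rho L$. This proves the claim, and shows that $e_i>0$.

Order the indices so that $0=e_0<e_1\le\dots\le e_s$, and put $m_j=\dim(\mathcal M_1+\dots+\mathcal M_j)$. By minimality, $j\le\beta m_j$ whenever $m_j<m$. Hence $m_s=m$, and $s-j>\beta(m-m_j)$ for all $j<s$.

Choose a basis of $\mathcal M$ with $m_j-m_{j-1}$ elements from $\mathcal M_j$. A matrix of rank $\rho$ has transcendence degree at most $\rho(I+J)$. Therefore
$$\operatorname{trdeg}_{\mathbb C}\mathbb F\le\beta\sum_{j=1}^s(m_j-m_{j-1})e_j=\beta\sum_{j=0}^{s-1}(e_{j+1}-e_j)(m-m_j)<\sum_{j=0}^{s-1}(e_{j+1}-e_j)(s-j)=\sum_je_j .$$
This contradicts (4). ■

## 5 A small group of slices

### 5.1 Assumptions on the dimensions

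This section concerns $n$ generic terms in $V\otimes\mathbb C^k$. Put $\eta=\varepsilon/12$ and $g=N-nd/k$. We call $(n,k)$ *admissible* if
$$\Gamma L\le J\le I\le J/\eta,\qquad k^2\ge\Gamma d,\qquad nd\ge2\eta Nk,\qquad g\ge\Gamma n .$$
Each statement below holds once $\Gamma$ is large enough in terms of $\varepsilon$. We may therefore apply earlier statements with $\Gamma/4$ in place of $\Gamma$. Admissibility implies
$$n\asymp kJ/L\asymp\beta k,\qquad \frac kn,\ \frac kd,\ \frac dN,\ \frac nN,\ \frac N{nk}=O(1/\Gamma). \tag{5}$$

### 5.2 Preliminary lemmas

**Lemma 5.1.** *Let $L\le J'\le I'$. There are $L$-element sets $\mathcal A_u\subset\{1,\dots,I'\}$ and $\mathcal B_u\subset\{1,\dots,J'\}$, $u\le n$, such that each number*
$$\mu_{ij}=\#\{u:\ i\in\mathcal A_u\text{ or }j\in\mathcal B_u\}$$
*is within $3$ of $n\big(L/I'+L/J'-L^2/(I'J')\big)$.*

**Proof of Lemma 5.1.** Cut $1,\dots,nL$ into $I'$ intervals whose lengths differ by at most one. Put $i\in\mathcal A_u$ if the $i$th interval contains an integer congruent to $u$ modulo $n$. Let $\mathcal B_u$ consist of the residues of $(u-1)L+1,\dots,uL$ modulo $J'$.

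The number $n_i$ of indices $u$ with $i\in\mathcal A_u$ is within $1$ of $nL/I'$. The other indices form at most two runs. In a run of length $x$, the number of $u$ with $j\in\mathcal B_u$ is within $1$ of $xL/J'$. So $\mu_{ij}$ is within $2$ of $n_i+(n-n_i)L/J'$. ■

**Lemma 5.2.** *Let $\mathcal Z\subset\mathbb C^{I\times a}\times\mathbb C^{J\times a}$ be irreducible of codimension at most $\delta$, and let $0\le t<J$. One can delete at most $\delta/(t+1)$ columns, and apply surjections $\mathbb C^I\to\mathbb C^{I-t}$ and $\mathbb C^J\to\mathbb C^{J-t}$ to the others, so that the image of $\mathcal Z$ is dense.*

**Proof of Lemma 5.2.** Let $\mathcal N_0$ be the annihilator of the tangent space at a smooth point of $\mathcal Z$. For $i=0,\dots,t$ choose generic vectors $x_i,y_i$. Let $\mathcal N_{i+1}$ be the kernel on $\mathcal N_i$ of the contraction $(E,F)\mapsto(x_i^TE,y_i^TF)\in\mathbb C^{2a}$. One of these maps, say the $i$th, has rank $r\le\delta/(t+1)$.

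Choose $r$ coordinates on which its image projects injectively. The same coordinates work for every generic contraction of $\mathcal N_i$. An element of $\mathcal N_i$ that vanishes on these $r$ columns therefore has zero generic contraction, and is zero.

Delete these columns, and take quotients by $\langle x_0,\dots,x_{t-1}\rangle$ and $\langle y_0,\dots,y_{t-1}\rangle$. A functional annihilating the image of the tangent space pulls back to an element of $\mathcal N_t\subset\mathcal N_i$ that vanishes on the deleted columns. It is thus zero, and the differential is surjective. ■

In the next two lemmas, $U$ is allowed to depend on the terms.

**Lemma 5.3.** *Let $(n,k)$ be admissible, except that $nd\ge\eta Nk$ is enough. Then $n$ generic crosses are independent. Moreover, for every $U\subset\mathbb C^k$, the image of their sum in $V\otimes(\mathbb C^k/U)$ has dimension at least*
$$\min\{Nw,\ (N-g)w+\eta N\kappa/8\}-O(nw). \tag{6}$$

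**Proof of Lemma 5.3.** Fix $c_1,\dots,c_n$, any $k$ of which are independent. Let $0\le t\le16k/(\eta J)$, and apply Lemma 5.1 with $I'=I-t$ and $J'=J-t$. By (5),
$$\mu_{ij}=nd/N+O(1+k^2/J^2)=nd/N+O(nk/N).$$
Since $k-nd/N=gk/N$, we get $\eta k/2\le\mu_{ij}\le k$.

Take first $t=0$, and let the columns of $A_u$ and $B_u$ be the coordinate vectors indexed by $\mathcal A_u$ and $\mathcal B_u$. The sum of the crosses splits over the positions $(i,j)$, and has dimension $\sum\mu_{ij}=nd$. This proves independence.

*(i) Reduction to a fixed $U$.* Let $0<\kappa<k$. The Grassmannian is projective, so the validity of (6) for all $U$ of dimension $\kappa$ is an open condition on the terms. Suppose that it fails for all choices of the $A_r,B_r$. The Grassmannian has dimension $\kappa w$. Hence for some fixed $U$, (6) fails on a variety of codimension at most $\kappa w$.

Apply Lemma 5.2 with $t=\lfloor16k/(\eta J)\rfloor$. At most $\eta\kappa J/16$ columns are deleted. Deleting columns and projecting cannot increase the dimension in question. So this dimension is below (6) for *every* choice of the retained columns in $\mathbb C^{I'}$ and $\mathbb C^{J'}$.

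*(ii) A random choice.* Assign the terms to the indices $u$ of Lemma 5.1 by a random permutation. Assign the columns of each term to the coordinate vectors of $\mathcal A_u$ and $\mathcal B_u$ by random bijections. The image is a direct sum over the positions $(i,j)$. Let $\rho_{ij}$ be the dimension of the summand at $(i,j)$.

Fix $(i,j)$, and reveal one by one the $\mu=\mu_{ij}$ indices that cover it. Each comes with a term $r$ and a covering column, taken from $A_r$ when possible. Call the step a success if this column is retained and $c_r$ lies outside the span of $U$ and the previously successful vectors.

After $\rho<w$ successes, that span contains at most $\kappa+\rho$ of the $c_r$, so at most $\kappa$ unrevealed ones. Since $n\ge\eta kJ/(2L)$, the conditional probability of failure is at most
$$\frac{\kappa+\eta\kappa J/(16L)}{n-k}\le\frac{\kappa}{2k}.$$
Thus $\rho_{ij}$ stochastically dominates $\min(w,G)$, where $G$ is binomial with parameters $\mu$ and $1-\kappa/(2k)$.

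Put $a=\mu\kappa/(4k)$ and $b=\min\{w,\mu w/k+a\}$. Then $\mathbb EG\ge b+a$ and $\operatorname{Var}G\le2a$. If $G=b-x$ with $0<x\le w$, then
$$(G-\mathbb EG)^2\ge(a+x)^2\ge xa(a+w)/w .$$
It follows that $\mathbb E(b-G)_+\le2w/(a+w)\le8w/\mu$. Therefore
$$\mathbb E\rho_{ij}\ge b-8w/\mu\ge\min\{w,\ (N-g)w/N+\eta\kappa/8\}-O(nw/N).$$
There are $N-O(k)$ positions. Summing over them shows that some choice attains (6), which contradicts (i). ■

The second part of the next proof adapts the stationarity argument of [13], where it is traced to Ådlandsvik and Nenashev. Put $f=2n+3\beta k=O(n)$.

**Lemma 5.4.** *There is $\zeta=\zeta(\varepsilon)>0$ with the following property. Let $(n,k)$ be admissible, and let $W$ be the sum of $n$ generic tangent spaces and at most $f$ generic fibers. Every $U\ne0$ with $w\ge\eta k/16$ satisfies*
$$\dim W_U\le\kappa(N-g)-\zeta(N+g\kappa).$$

**Proof of Lemma 5.4.** Put $h=\lceil\gamma nk/N\rceil$, with $\gamma=\gamma(\varepsilon)$ chosen below. For $0\le j\le h$, obtain $W^j$ from $W$ by adding $j$ generic tangent spaces and $j$ generic fibers. For large $\Gamma$ we have $h\le n$ and $hd/k\le n$. Hence $\dim W^j\le k(N-g)+O(nk)$, and Lemma 5.3 gives
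$$\dim W^j_U\le\kappa(N-g)-\min\{gw,\ \eta N\kappa/8\}+O(nk), \tag{7}$$
with an implied constant independent of $\gamma$.

*(i) The case $\kappa\ge h$.* Choose $\gamma$, and then $\Gamma$, so that the error in (7) is at most half the minimum whenever $\kappa\ge h$ and $w\ge\eta k/16$. The assertion follows, because $\min\{gk,N\kappa\}\ge\max\{N,g\kappa\}$.

*(ii) The case $\kappa<h$.* Put
$$\varphi_j(U)=\dim W_U^j-\kappa(N-g-\eta N/32).$$
It suffices to prove $\varphi_0(U)\le0$ for $\kappa<h$, so suppose otherwise. By (7), $\varphi_j(U)<0$ for $h\le\kappa\le2h$. Moreover,
$$\varphi_j(U+U')+\varphi_j(U\cap U')\ge\varphi_j(U)+\varphi_j(U').$$
The maximizers of $\varphi_j$ among subspaces of dimension at most $2h$ thus have dimension below $h$ and are closed under sums. Let $U_j\ne0$ be the largest one.

The difference $\varphi_{j+1}(U)-\varphi_j(U)$ is the dimension of the image of $W_U^{j+1}$ in $W^{j+1}/W^j$, so it increases with $U$. Consequently
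$$\varphi_{j+1}(U_j+U_{j+1})-\varphi_{j+1}(U_{j+1})\ge\varphi_j(U_j)-\varphi_j(U_j\cap U_{j+1})\ge0,$$
and $U_j\subset U_{j+1}$. All these dimensions lie between $1$ and $h-1$, so $U_j=U_{j+1}$ for some $j<h$.

Being uniquely defined, $U_{j+1}$ is a rational function of the parameters. It is symmetric in the terms, symmetric in the additional fibers, and $GL_k$-equivariant. It does not depend on the last term or the last fiber, so by symmetry it is constant. But no proper nonzero subspace is $GL_k$-invariant. ■

### 5.3 Linear relations involving many fibers

Let $W$ now be the sum of the $n$ tangent spaces. Let $X_i=A_iB_i^T$ be $s$ further generic matrices, with $g/2\le s\le g$. The next proof counts relations according to the subspace of $\mathbb C^k$ that they span, in the spirit of Schofield [12].

**Lemma 5.5.** *Let $(n,k)$ be admissible. Let $\mathcal M\subset V$ have dimension $m\le k$ and be orthogonal to the $s$ matrices $X_i$. Suppose that $\sum_iX_i\otimes u_i$ lies in a subspace $W^\circ$, and that the following hold for some $0\le\delta\le\zeta N-1$.*

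*(a) $W^\circ\subset W+\langle z\rangle$ for some tensor $z$, and $W^\circ$ contains at least half of the $n$ crosses.*

*(b) All but at most $2n$ of the indices $i$ are divided into classes of size at least $\max\{4k,3\beta m\}$. On each class, the family $(u_i)$ is uniform and $\mathcal M\cap T_i^\perp=0$.*

*(c) For each union $Q$ of classes there is a field $\mathbb F_Q$ that contains the entries of $(A_i,B_i)_{i\notin Q}$ and over which $(A_i,B_i)_{i\in Q}$ is generic. The spaces $\mathcal M$ and $W^\circ$ are defined over an extension of $\mathbb F_Q$ of transcendence degree at most $m|Q|+\delta$.*

*(d) $\dim W^\circ+\delta\le k(N-s-m)$.*

*Then at most $f$ of the $u_i$ are nonzero.*

**Proof of Lemma 5.5.** Choose a union $Q$ of classes that maximizes $|Q|-3\beta\dim\langle u_i:i\in Q\rangle$, and put $U=\langle u_i:i\in Q\rangle$. Comparison with the union of all classes gives $s-|Q|\le f$. It remains to exclude $U\neq0$.

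*(i) A spanning property.* Let $U'\subset U$ have codimension $j\ge1$. Let $\nu$ be the total size of the classes in $Q$ whose vectors do not all lie in $U'$. Maximality gives $\nu\ge3\beta j$, and (b) gives $\nu\ge3\beta m$. Each such class has fewer than $k$ vectors in $U'$. So at least $3\nu/4>\beta(m+j)$ of the $u_i$, $i\in Q$, lie outside $U'$.

We deduce that
$$\sum_{i\in Q}\big((T_i\cap\mathcal M^\perp)\otimes u_i+X_i\otimes U\big)=\mathcal M^\perp\otimes U. \tag{8}$$
Otherwise there is a linear map $S:U\to V$ with $S(U)\not\subset\mathcal M$, such that $S(U)\perp X_i$ and $S(u_i)\in\mathcal M+T_i^\perp$ for $i\in Q$. Let $U'=S^{-1}(\mathcal M)$ have codimension $j$. The space $\mathcal M+S(U)$ has dimension $m+j$, and it meets $T_i^\perp$ nontrivially whenever $u_i\notin U'$. This contradicts Lemma 4.1.

*(ii) A dimension count.* Multiply all $u_i$ by a new indeterminate. With $P=L(I+J)$, the point $p=(A_i,B_i,u_i)_{i\in Q}$ then has transcendence degree greater than $P|Q|$ over $\mathbb F_Q$. Put
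$$W^+=W^\circ+\sum_{i\notin Q}X_i\otimes\mathbb C^k,\qquad y=\sum_{i\in Q}X_i\otimes u_i\in W_U^+ .$$
The objects $\mathcal M,W^\circ,U,y$ are defined over an extension $\mathbb F$ of $\mathbb F_Q$ of transcendence degree at most
$$m|Q|+\delta+\kappa w+\dim W^+_U .$$
Over $\mathbb F$, the point $p\in(\Omega^P\times U)^Q$ satisfies $X_i\perp\mathcal M$ and $\sum_{i\in Q}X_i\otimes u_i=y$. By (b) and (8), the Jacobian of these equations has rank $m|Q|+(N-m)\kappa$. Property 2.1 yields
$$\dim W_U^++\delta+\kappa w>\kappa(N-m-|Q|). \tag{9}$$

If $w\ge\eta k/16$, Lemma 5.4 gives $\dim W_U^+\le1+\kappa(N-g)-\zeta(N+g\kappa)$. This contradicts (9), because $|Q|\le g$ and $\zeta g\ge2k$.

If $w<\eta k/16$, apply Lemma 5.3 to the crosses contained in $W^\circ$. The minimum in (6) is $Nw$, so
$$\dim W_U^+\le\dim W^\circ+(s-|Q|)k-Nw+O(nw).$$
Then (9) gives $\dim W^\circ+\delta>k(N-s-m)+w(|Q|-O(n))$. As $|Q|\ge g/2-f$, this contradicts (d). ■

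**Lemma 5.6.** *Let $(n,k)$ be admissible. Consider $n$ generic tangent spaces and $s$ generic fibers, and put $\sigma=Nk-n(d+k-1)-sk$.*

*i) If $\sigma\ge0$, these spaces are independent.*

*ii) If $-2d\le\sigma<0$, they span $V\otimes\mathbb C^k$.*

*iii) If $s\ge g/2$, the slices of any nonzero tensor orthogonal to all of them span a space of dimension at least $\eta k/16$.*

**Proof of Lemma 5.6.** i) We may take the largest $s$ with $\sigma\ge0$, and then $g/2\le s\le g$. If the fibers are dependent modulo $W$, Property 2.2 provides a nonzero symmetric relation $(u_i)$. All its $s>f$ entries are nonzero. This contradicts Lemma 5.5 with one class, $W^\circ=W$ and $m=\delta=0$.

Now consider a relation $\sum_r(Z_r\otimes c_r+X_r\otimes u_r)=0$ among the tangent spaces, and reduce it modulo $V\otimes c_1$. The pair $(n-1,k-1)$ is admissible with $\Gamma/4$, and $X_1$ gives a generic fiber for the other terms. By the preceding paragraph, $u_1\in\langle c_1\rangle$. The same holds for every index, so the relation is one among the crosses. These are independent by Lemma 5.3.

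ii) Choose $W^\circ\subset W$ of codimension $-\sigma$ that contains all but three of the tangent spaces and does not depend on the fibers. As in i), the fibers are independent modulo $W^\circ$. Together with $W^\circ$ they have dimension $Nk$.

iii) Let $S$ be such a tensor, viewed as a map $\mathbb C^k\to V$ with kernel $U$. Suppose that its rank $w$ is below $\eta k/16$. By (6), $S$ has transcendence degree at most $\kappa w+O(nw)$ over the parameters of the $n$ terms.

By Lemma 4.1, at least $s-\beta w$ of the pairs $(A_i,B_i)$ satisfy $w$ equations $X_i\perp S(\mathbb C^k)$ with independent gradients. These pairs are generic, so the same transcendence degree is at least $(s-\beta w)w$. This is impossible for $s\ge\Gamma n/2$. ■

## 6 A new uniqueness bound for the BCD-(L,L,1)

In Sections 6.1 and 6.2 we assume, for a large $C_0=C_0(\varepsilon)$, that
$$C_0L\le J\le I\le J/\varepsilon,\qquad C_0\sqrt{LJ}\le K\le\lceil2d/\varepsilon\rceil,\qquad 0\le NK-RD\le D. \tag{10}$$
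Then $D=O(d)$, $R\asymp KJ/L$ and $q:=N-R\ge\varepsilon N/4$. For $R$ generic terms, put $W=\sum_r\Theta_r$ and $F=\langle X_1,\dots,X_R\rangle$. The $X_r$ are independent.

### 6.1 Assembling the groups of slices

**Proposition 6.1.** *Assume (10) and $W\ne V\otimes\mathbb C^K$. Let $Z_r\in T_r$ and $e\in\mathbb C^K$ be rational functions of the parameters, symmetric in the indices $2,\dots,R$. Suppose that $Z_r\otimes\mathbb C^K\subset W$ for $r\ge2$, and that*
$$Z_1\otimes e+\sum_{r\ge2}Z_r\otimes c_r\in F\otimes\mathbb C^K+V\otimes c_1. \tag{11}$$
*Suppose also that $e=0$ or $K\ge C_0L^2$. Then $Z_r\in\langle X_r\rangle$ for all $r\ge2$. Moreover, $Z_1\in\langle X_1\rangle$ or $e\in\langle c_1\rangle$.*

**Proof of Proposition 6.1.** We choose, in this order, a small $\alpha$, a large $\Gamma$, a large integer $\ell$ and a large $C_0$, all depending on $\varepsilon$.

*(i) The groups.* Write $K=k_0+\dots+k_\ell$, with $k_0=\lfloor\alpha K/\ell\rfloor$ and the other $k_j$ as equal as possible. Put
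$$n_j=\lceil qk_j/(d-1)\rceil+1\quad(j\ge1),\qquad n_0=R-n_1-\dots-n_\ell .$$
Divide the terms into groups $G_j$ of sizes $n_j$, with $1\in G_1$. With $s=R-n_j$ fibers, the number $\sigma$ of Lemma 5.6 equals $\sigma_j=qk_j-n_j(d-1)$. These numbers sum to $NK-RD$. Hence
$$-2d\le\sigma_j\le-(d-1)\quad(j\ge1),\qquad \ell(d-1)\le\sigma_0=O(\ell d).$$

We have $n_j=O(R/\ell)$. For each pair $(n,k)=(n_j,k_j)$, and also for $(n_1-1,k_1-1)$, we have $nd\ge\varepsilon Nk/5$ and $|g-R|\le n/2$ once $C_0$ is large. All these pairs are thus admissible, and satisfy $g/2\le R-n\le g$. For $j\ge1$, the choice of $\alpha$ also ensures that $k_j-1\ge k_0$ and $n_j-1>\max\{n_0,3\beta k_0\}$.

*(ii) Passing to a limit.* Suppose that the conclusion fails. Substitute $c_r=c_r^0+\tau c_r^1$, where $c_r^0\in\mathbb C^{k_j}$ for $r\in G_j$, and $c_r^1\in\mathbb C^K$. All their entries, and $\tau$, are indeterminates.

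Normalize each $Z_r$ modulo $X_r$ so that its $(1,1)$ entry is zero. Identify $\mathbb C^K/\langle c_1\rangle$ with the hyperplane where the first coordinate of $\mathbb C^{k_1}$ vanishes, and reduce $e$ accordingly. The tuple $(Z_1\otimes e,Z_2,\dots,Z_R)$ is then nonzero.

Replace this tuple by its leading coefficient in $\tau$, keeping the notation. The first entry is still of the form $Z_1\otimes e$, where we take $e=0$ if it vanishes. Relation (11) now holds with $c_r^0$ in place of $c_r$. Also let $S\neq0$ be the leading coefficient of a symmetric element of $W^\perp$. It is orthogonal to the tangent spaces at $\tau=0$. The span $\mathcal M$ of its slices is orthogonal to $F$ and to $Z_2,\dots,Z_R$.

These data remain symmetric under the permutations that fix $1$ and preserve the groups. So do the coefficients of the $X_i$ in (11), which are uniquely determined modulo $c_1^0$.

By Lemma 5.6 ii), $S$ is supported on the slices of group $0$. By iii), $m=\dim\mathcal M$ lies between $\eta k_0/16$ and $k_0$. Call the sets $G_j\setminus\{1\}$, $j\ge1$, *classes*. They have more than $\beta m$ elements. Symmetry and Lemma 4.1 therefore give $\mathcal M\cap T_i^\perp=0$ on every class.

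*(iii) Few fibers occur.* Take the component of (11) in the $j$th group of slices, reduced modulo $c_1^0$ if $j=1$. It involves the $n$ terms of $G_j\setminus\{1\}$, the fibers of the other $s=R-n$ terms, and the tensor $z=Z_1\otimes e_j$, where $e_j$ is the component of $e$. We apply Lemma 5.5. Its condition (b) holds by (i) and (ii).

For $j=0$, use the zero space in place of $\mathcal M$. Let $W^\circ$ be spanned by $z$ and the $n$ tangent spaces, and take $\delta=d+k_0$. Condition (d) follows from $\sigma_0\ge\ell(d-1)$.

For $j\ge1$, use $\mathcal M$ itself. Define $W^\circ$ in the same way, but replace $T_r$ by $T_r\cap\mathcal M^\perp$ for $\lfloor n/2\rfloor$ of the terms. Take $\delta=\sigma_0+d+k=O(\ell d)$, which is below $\zeta N-1$. Then
$$\dim W^\circ+\delta-k(N-s-m)\le1+2d+N+\delta+km-\lfloor n/2\rfloor m\le0,$$
by (5) and $m\asymp k$. This is (d).

To check (c), let $\mathbb F_Q$ be generated over $\mathbb C$ by all $c_r^0$ and all $A_r,B_r$ with $r\notin Q$. The point $p=(A_i,B_i)_{i\in Q}$ lies on the variety defined by the $m|Q|$ equations $X_i\perp\mathcal M$. Let $p'$ be a generic point, over the algebraic closure of $\mathbb F_Q(S)$, of a component containing $p$. It specializes to $p$, so it too is generic over $\mathbb F_Q$.

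Apply Lemma 5.6 i) to group $0$ with $p'$ in place of $p$. It places $S$ in a space of dimension $\sigma_0$ defined over $\mathbb F_Q(p')$. With $P=L(I+J)$ we obtain
$$\operatorname{trdeg}_{\mathbb F_Q}S+(P-m)|Q|\le P|Q|+\sigma_0 .$$
The tensor $z$ adds at most $d+k$ to the transcendence degree, so (c) holds.

In every group, therefore, at most $f$ of the outside fibers occur in the relation.

*(iv) The relation is trivial.* If $z=0$, Lemma 5.6 i) gives $Z_r=0$ for the terms of the group.

Suppose that $z\ne0$. Then $K\ge C_0L^2$, and hence $d\le g/2$. Pass to $V/T_1$, the space of $(I-L)\times(J-L)$ matrices. There $g$ decreases by at most $d$, so the pair remains admissible with $\Gamma/4$. By Lemma 5.6 i), after changing the $Z_r$ by multiples of $X_r$ we have
$$Z_r\in T_r\cap T_1=\langle A_1\rangle\otimes\langle B_r\rangle+\langle A_r\rangle\otimes\langle B_1\rangle,\qquad Z_1\otimes e_j+\sum_rZ_r\otimes c_r^0\in X_1\otimes\mathbb C^k .$$
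Since $nL\le JkI/(I+J-L)\le(J-L-1)(k-1)$, Lemma 2.5 applies modulo $\langle B_1\rangle$, and also modulo $\langle A_1\rangle$.

By symmetry, $e_j$ is not a multiple of any $c_r^0$ of the group. Applying Lemma 2.5 row by row thus shows that the component of each $Z_r$ in $\langle A_1\rangle\otimes\langle B_r\rangle$ is zero. Applying it column by column removes the other component. It follows that $Z_1\in\langle X_1\rangle$, so $z=0$ by our normalization, a contradiction.

The whole leading coefficient therefore vanishes, which is absurd. ■

### 6.2 Tangent spaces and contact directions

The hypothesis $Z_r\otimes\mathbb C^K\subset W$ arises by differentiation. Suppose that
$$z=\sum_r(Z_r\otimes c_r+X_r\otimes u_r),\qquad Z_r\in T_r,$$
is an identity of rational functions. Let $\partial$ be differentiation with respect to $c_r$ in a constant direction $x$. No $T_s$ or $X_s$ depends on $c_r$, so
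$$\partial z\equiv Z_r\otimes x\pmod W. \tag{12}$$

**Lemma 6.2.** *Under (10), the generic spaces $\Theta_1,\dots,\Theta_R$ are independent.*

**Proof of Lemma 6.2.** Otherwise $\dim W<RD\le NK$. By Property 2.2 there is a nonzero symmetric family of classes $Z_r\in T_r/\langle X_r\rangle$ with $\sum Z_r\otimes c_r\in F\otimes\mathbb C^K$. All its entries are nonzero. Equation (12) with $z=0$ gives $Z_r\otimes\mathbb C^K\subset W$. This contradicts Proposition 6.1 with $e=0$. ■

To reach the last value of $R$, we use tangential contact loci, as in [2, 3]. Let $\phi(A,B,c)=AB^T\otimes c$, and let $\phi''$ be its second differential at the first term. Put
$$\Pi=\{v=(\dot A,\dot B,\dot c):\ \phi''(v,v')\in W\text{ for all }v'\}.$$

**Lemma 6.3.** *Assume (10), $RD<NK$ and $K\ge C_0L^2$. Generically, one of the following is preserved to first order by all $v\in\Pi$: the line $\langle X_1\rangle$, the pair $(\langle A_1\rangle,\langle c_1\rangle)$, or the pair $(\langle B_1\rangle,\langle c_1\rangle)$.*

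**Proof of Lemma 6.3.** Symmetry refers here to the indices $2,\dots,R$. Take a symmetric $v\in\Pi$, and put $Z=\dot AB_1^T+A_1\dot B^T$. Then
$$z=\tfrac12\phi''(v,v)=Z\otimes\dot c+\dot A\dot B^T\otimes c_1\in W .$$
For derivatives with respect to $c_r$, $r\ge2$, we have $\partial z=\phi''(v,\partial v)\in W$. The components of $z$ in the $\Theta_r$ are symmetric, by Lemma 6.2. Equation (12) and Proposition 6.1 now give $Z\in\langle X_1\rangle$ or $\dot c\in\langle c_1\rangle$.

The symmetric vectors span $\Pi$, and a vector space is not a union of two proper subspaces. So one alternative holds on all of $\Pi$. The first is the first case of the lemma.

Suppose that $\dot c\in\langle c_1\rangle$ on $\Pi$. By the definition of $\Pi$, the columns of $\dot A$ and $\dot B$ lie respectively in
$$A^+=\{a:a\otimes\mathbb C^J\otimes c_1\subset W\},\qquad B^+=\{b:\mathbb C^I\otimes b\otimes c_1\subset W\}.$$
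It suffices to show that $A^+=\langle A_1\rangle$ or $B^+=\langle B_1\rangle$. Otherwise choose symmetric $a\in A^+\setminus\langle A_1\rangle$ and $b\in B^+\setminus\langle B_1\rangle$. The tensor $z=ab^T\otimes c_1$ lies in $W$, and so do its derivatives with respect to $c_2,\dots,c_R$.

Equation (12) and Proposition 6.1 with $e=0$ give $ab^T\in T_1+F$. Since $R\le(I-2L)(J-2L)$, Property 2.3 applies in $V/T_1$. It shows that the image of $ab^T$ is a nonzero multiple of the image of a single $X_r$, $r\ge2$. This contradicts symmetry. ■

### 6.3 The uniqueness bound

**Theorem 6.4.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following hold for all positive integers $I,J,K,L,R$ with*
$$CL\le J\le I\le J/\varepsilon,\qquad R\le(1-\varepsilon)IJ,\qquad K\ge C\sqrt{LJ}.$$
*Put $D=L(I+J-L)+K-1$.*

*(a) A generic sum of $R$ rank-(L,L,1) terms has finitely many decompositions in $R$ such terms if and only if $RD\le IJK$.*

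*(b) If $(R+1)D\le IJK$, the decomposition is generically unique.*

*(c) If $K\ge CL^2$ and $RD<IJK$, the decomposition is generically unique.*

**Proof of Theorem 6.4.** Take $C=C_0^2$ and $K_0=\lceil2d/\varepsilon\rceil$. If $RD>NK$, the summation map $\mathcal X^R\to V\otimes\mathbb C^K$ has fibers of positive dimension.

*(i) Statements (a) and (b) for $K\le K_0$.* By Lemma 6.2, $\lfloor NK/D\rfloor$ generic tangent spaces are independent. For $RD\le NK$ the summation map thus has a generically injective differential, which gives (a). Theorem 2.4 gives (b).

*(ii) Statement (c) for $K\le K_0$.* Adding a term preserves non-uniqueness. We may therefore take the largest $R$ with $RD<NK$, so that (10) holds.

Let $\mathcal S$ be the closure of the set of sums of $R$ terms. It has dimension $RD$, and the non-generic elements of $\mathcal X^R$ map to a set of smaller dimension. Hence every decomposition of a generic $\mathcal T\in\mathcal S$ satisfies Lemmas 6.2 and 6.3. In the latter, any index may replace $1$, and by symmetry the same case occurs for all indices. Near each decomposition, summation is an analytic isomorphism onto a neighborhood of $\mathcal T$ in $\mathcal S$.

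Let $(x_r)$ and $(x_r')$ be two decompositions of $\mathcal T$. For $\lambda$ near $(1,\dots,1)$, let $(x_r(\lambda))$ be the decomposition of $\mathcal T(\lambda)=\sum\lambda_rx_r'$ that lies near $(x_r)$. The tangent space of $\mathcal S$ at $\mathcal T(\lambda)$ is the sum of the tangent spaces at the $x_r'$. It is thus independent of $\lambda$, and it contains the tangent space at each $x_r(\lambda)$.

Differentiating this inclusion shows that the velocities of the parameters of $x_r(\lambda)$ lie in the corresponding space $\Pi$. By Lemma 6.3, all $\mathcal T(\lambda)$, and hence all $x_s'$, lie in one of the three spaces
$$F\otimes\mathbb C^K,\qquad \sum_r\langle A_r\rangle\otimes\mathbb C^J\otimes c_r,\qquad\sum_r\mathbb C^I\otimes\langle B_r\rangle\otimes c_r .$$
We have $R\le(I-L)(J-L)$ and $RL\le JKI/(I+J-L)\le(J-1)(K-1)$. Property 2.3 in the first case, and Lemma 2.5 in the others, show that each $x_s'$ lies in a single $\Theta_r$. The $\Theta_r$ are independent and the $x_r$ are nonzero. So the $x'_s$ are a permutation of the $x_r$.

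*(iii) The case $K>K_0$.* From $R\le(1-\varepsilon)N$ we get $R(d+K_0-1)<NK_0$. Also $K_0\ge LJ\ge C_0\max\{\sqrt{LJ},L^2\}$. By (ii), the first $K_0$ slices determine the $X_r$ up to scale and order. These matrices are independent, so $\mathcal T$ then determines the $c_r$. ■

For $I=J=K=n$, statement (c) recovers every $R<n^3/D$ left undecided by (3), provided that $L\le\sqrt{n/C}$ and $n$ is large. Statement (b) misses at most one such value for all $L\le n/C^2$, including the range where (3) is void.

The theorem can also be compared with (1). Since $\binom{R+L}{L+1}-R\ge\binom{R+L-1}{L+1}$, condition (1) implies
$$R-1\le IJ/((L+1)!)^{1/(L+1)} .$$
Take $\varepsilon\le1/4$ and $CL\le J\le I\le J/\varepsilon$. Every $R$ allowed by (1) is then covered by (b) with $O(I+J)$ slices, whereas (1) requires $R$ slices.

## 7 Conclusion

Under (2) and $K\ge CL^2$, the BCD-(L,L,1) is generically unique below the parameter count and has infinitely many solutions above it. Under (2) alone, the sufficient bound is at most one term smaller.

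We have not decided uniqueness when $RD=IJK$, nor for the last value of $R$ when $K<CL^2$. The constant $C$ has not been computed. Formats with few slices, or with $L$ close to $J$, lie outside the theorem. Finally, the proof gives no algorithm, and efficient computation of the decomposition near the parameter count is a separate problem.
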